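# WOR for All $p$'s: Sketches for $\ell_p$-Sampling When the Power Is Chosen Last

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest known sketches for $\ell_p$ sampling and frequency moments require the power $p$ to be fixed before the data is seen. We determine the cost of choosing $p$ afterwards. For $n$ keys and any fixed interval of powers inside $(0,2)$, it is a factor of $\Theta(\sqrt{\log n})$. In one pass over signed updates, sampling $k\le\sqrt n$ keys without replacement (WOR) takes $\Theta(k\log^{5/2}n)$ bits. Estimating the $p$-th moment to relative error $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log^{3/2}n)$ bits, which improves on the $O(\varepsilon^{-2}\log^2 n)$ bits of the best universal sketch. Coordinated WOR samples for all $p\in[0,2]$ together contain $O(k\sqrt{\log n})$ keys in expectation, and this is also tight. Our method stores the data under $O(\sqrt{\log n})$ transforms, none of which is a power, and assembles the transform for $p$ at query time.

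## 1 Introduction

A weighted sample can stand in for a dataset that is too large to keep. We consider data that arrives as *elements* $(x,\text{value})$, where the *frequency* $\nu_x$ of a key $x$ is the total of its values. An $\ell_p$ sample selects keys with weights $|\nu_x|^p$, and the total weight $F_p=\sum_x|\nu_x|^p$ is the $p$-th moment. We want both to be computable from a small composable sketch.

The WORp method of Cohen, Pagh, and Woodruff [4] obtains WOR samples in this setting. It draws an exponential variable $r_x$ for each key, multiplies the key's values by $r_x^{-1/p}$, and finds the heavy hitters of the result.

**The case for many $p$'s:** The right power depends on the task, and tasks change. One motivation given in [4] is training, where the emphasis on frequent examples is adjusted over time. That work also observes that samples for different $p$ are *coordinated* when they share the $r_x$. Each power still needs its own sketch, however, because $p$ enters the very first operation on an element. We ask: *how large must a sketch be if $p$ is revealed only after the data is gone?*

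**The case against a grid:** The obvious solution is to keep a sketch for each power in a grid. Consider one key of frequency $w\approx n^{1/3}$ and about $w^{p+\Delta/2}$ keys of frequency $1$. Its $\ell_p$ and $\ell_{p+\Delta}$ distributions are nearly disjoint once $\Delta\log n$ is large. A grid therefore needs $\Theta(\log n)$ powers even to get probabilities right within a constant factor. We will see that a better choice of stored transforms reduces this overhead to its square root.

**Related work.** For fixed $p$, random scaling underlies the samplers of [1, 9] and the perfect samplers of [7, 16, 18]. With free hash functions, $k\le\sqrt n$ WOR samples cost $\Theta(k\log^2 n)$ bits for $p<2$ and $O(k\log^3n)$ bits for $p=2$ [4, 7, 11]. Estimating $F_p$ costs $\Theta(\varepsilon^{-2}\log n)$ bits [6, 10].

Query-time choice has been studied for much larger families of functions. Cohen [3] showed that coordinated samples for all monotone functions contain $O(k\log n)$ keys, and that threshold functions make this tight. Pettie and Wang [15] sample with $O(k\log n)$ words from a family that includes $p\le1$, when updates are positive. For signed updates, Wang [17] estimates the moments of a family that includes all $p\in[0,2]$ with $O(\varepsilon^{-2}\log^2n)$ bits and free hash functions. Each of these pays a factor of $\log n$. We know of no earlier improvement for powers, and no earlier lower bound that separates a late choice of $p$ from an early one.

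**Contributions:** We present WORps, a method for sketching all powers at once, together with matching lower bounds (Table 1). The lower bounds on memory apply to arbitrary one-pass algorithms.

| Task | $p$ fixed | $p$ chosen last, earlier | $p$ chosen last, here |
|---|---|---|---|
| Keys in coordinated samples | $k$ | $O(k\log n)$ [3] | $\Theta(k\sqrt{\log n})$ |
| One-pass WOR sample (bits) | $\Theta(k\log^2n)$ | $O(k\log^3n)$, approximate, by a grid | $\Theta(k\log^{5/2}n)$ |
| One-pass $F_p$ estimate (bits) | $\Theta(\varepsilon^{-2}\log n)$ | $O(\varepsilon^{-2}\log^2n)$ [17] | $\Theta(\varepsilon^{-2}\log^{3/2}n)$ |

*Table 1: Worst-case costs for a fixed interval $[a,b]\subset(0,2)$ with $a<b$, for $k\le\sqrt n$ and $n^{-1/4}\le\varepsilon\le1/50$.*

The one-pass sampler also covers powers down to $0$, and the moment sketch covers powers up to $2$. Sampling over the entire range $[0,2]$ costs $O(k\log^3n)$ bits, the bound known for $p=2$ alone. With a second pass we recover the exact coordinated samples and their frequencies from standard heavy hitters sketches.

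## 2 Preliminaries

Keys come from $[n]$, and frequencies are integers with $|\nu_x|\le M$, where $n\le M\le n^{O(1)}$. We write $L=\ln n$, assume that $n$ is large, and set $0^0=0$. The letter $C$ denotes an arbitrarily large constant. Hidden constants may depend on $C$, on the exponent of $M$, and on fixed endpoints $a,b$.

As in [15, 17], random hash functions are shared and are not charged to the sketch. Our lower bounds allow this as well. Guarantees are per query, for any $p$ chosen independently of the hash functions.

Our one-pass sketches are linear. After rounding and rescaling, they have integer coefficients of size $n^{O(1)}$, so each counter takes $O(L)$ bits. Decoding may use real arithmetic, and we do not optimize running time.

### 2.1 Coordinated ppswor samples

A *$p$-ppswor sample* draws $k$ keys in succession, each with probability proportional to $|\nu_x|^p$ among the keys not yet drawn. It stops early if the support is exhausted.

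Equivalently, draw independent $r_x\sim\mathsf{Exp}[1]$ and let $S_p$ consist of the $k$ keys of the support with largest $|\nu_x|^p/r_x$. We use the same $r_x$ for every $p$. For $p>0$, these are the top keys by magnitude in the vector $\nu^*_x=\nu_xr_x^{-1/p}$.

### 2.2 Residual heavy hitters (rHH)

Let $\mathsf{tail}_k(w)$ be $w$ without its $k$ entries of largest magnitude. An $\ell_q$ $(k,\psi)$-rHH sketch gives estimates with
$$\|\hat w-w\|_\infty^q\le\tfrac{\psi}{k}\|\mathsf{tail}_k(w)\|_q^q .$$
For $q=2$ and signed values, CountSketch [5] achieves this with probability $1-n^{-C}$ using $O(kL/\psi)$ counters. For $q=1$ and positive values, $O(k/\psi)$ words suffice deterministically [2].

Our two-pass method uses the following case of [4, Theorem 3.1].

**Lemma 2.1.** For fixed $b<q$ there is $\psi>0$ such that, for all $0<p\le b$ and $k>1$, with probability at least $1-3e^{-k}$ each of the top $k$ keys of $\nu^*$ satisfies $|\nu_x^*|^q\ge\frac\psi k\|\mathsf{tail}_k(\nu^*)\|_q^q$.

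### 2.3 Poisson processes

For a Poisson process $\Pi$ with finite intensity $\mu$ and measurable $f\ge0$, we use the Mecke and Laplace formulas [12]:
$$\mathsf E\sum_{i\in\Pi}f(i,\Pi\setminus\{i\})=\int\mathsf Ef(i,\Pi)\,d\mu(i),\qquad \mathsf E\,e^{-\sum_{i\in\Pi}f(i)}=e^{-\int(1-e^{-f})\,d\mu}.$$

## 3 WORps Overview

The multiplier $r^{-1/p}$ equals $e^{st}$, where $s=1/p$ and $t=\ln(1/r)$. The sketch knows $t$, and only the query knows $s$. To separate the two, define for $\alpha>0$
$$\phi_\lambda(t)=\exp\Big(\frac{\lambda t}{\alpha}-\frac{t^2}{2\alpha^2}\Big),\qquad c_\lambda(s)=\exp\Big(-\frac{(\lambda-\alpha s)^2}{2}\Big).$$
Expanding the squares gives
$$c_\lambda(s)\phi_\lambda(t)=e^{st}\,e^{-(\lambda-v)^2/2},\qquad\text{where } v=\alpha s+t/\alpha. \tag{1}$$

The logarithm of $\phi_\lambda$ is a concave parabola. A single transform thus imitates different powers at different values of $t$, while $c_\lambda(s)\phi_\lambda(t)$ never exceeds $e^{st}$. Sums of shifted Gaussians are a classical approximate partition of unity [14], and (1) lets us apply them here.

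**Lemma 3.1.** Let $s$ and $t$ range over closed intervals of lengths $D,W>0$. Let $\alpha=\sqrt{W/D}$ and $h\ge1$. There is a set $\mathcal G$ of at most $1+2\sqrt{DW}/h$ points in the range of $v$ such that, for all $s,t$,
$$e^{-h^2/2}e^{st}\le\max_{\lambda\in\mathcal G}c_\lambda(s)\phi_\lambda(t)\le e^{st},\qquad\sum_{\lambda\in\mathcal G}c_\lambda(s)\phi_\lambda(t)\le4e^{st}.$$

*Proof.* The range of $v$ has length $\alpha D+W/\alpha=2\sqrt{DW}$. Take the grid of spacing $h$ that starts at its left endpoint. Every $v$ is within $h$ of a grid point, and $\sum_\lambda e^{-(\lambda-v)^2/2}\le1+\sqrt{2\pi}/h<4$. Now apply (1). ∎

As a first application, we count the keys that enter the sample as $p$ varies. The proof follows the multi-objective view of [3], in which samples for a few functions also serve their nonnegative combinations.

**Theorem 3.2.** $\ \mathsf E\big|\bigcup_{p\in[0,2]}S_p\big|\le\sqrt e\,k\,(1+\sqrt{8\ln M})$.

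*Proof.* Restrict to the support, and assume it has more than $k$ keys. Apply Lemma 3.1 with $h=1$, $s=p\in[0,2]$, and $t=\ln|\nu_x|\in[0,\ln M]$. Put $f_\lambda(x)=\phi_\lambda(\ln|\nu_x|)$, and let $\tau_{\lambda,x}$ be the $k$-th largest value of $f_\lambda(y)/r_y$ over $y\ne x$.

Suppose $x\in S_p$, and let $\lambda$ attain the maximum in the lemma for this $p$ and $x$. Then
$$c_\lambda(p)\,\tau_{\lambda,x}\le|\nu_x|^p/r_x\le\sqrt e\,c_\lambda(p)f_\lambda(x)/r_x .$$
So every key in the union satisfies $r_x\le\sqrt e\,f_\lambda(x)/\tau_{\lambda,x}$ for some $\lambda$.

The threshold $\tau_{\lambda,x}$ is independent of $r_x$, and $1-e^{-r}$ is concave. For a given $\lambda$, this event therefore has probability at most $\sqrt e\,\Pr[r_x\le f_\lambda(x)/\tau_{\lambda,x}]$. The latter probabilities are inclusion probabilities of a sample of size $k$, so they sum to $k$. Summing over $\lambda$ completes the proof. ∎

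## 4 Two-pass WORps

Fix $0<a<b<q$, where $q=2$ for signed values and $q=1$ for positive values. With probability $1-O(n^{-C})$, all $t_x=\ln(1/r_x)$ lie in $[-(C+1)L,(C+1)L]$. Apply Lemma 3.1 to this range, with $s\in[1/b,1/a]$ and $h=1$, so that $|\mathcal G|=O(\sqrt L)$. Take $\psi$ from Lemma 2.1 and let $B=\lceil1+4e/\psi\rceil$.

- **Pass I:** For each $\lambda\in\mathcal G$, compute an $\ell_q$ $(k+1,\psi/(4^qe))$-rHH sketch of the vector $\nu^\lambda_x=\nu_x\phi_\lambda(t_x)$.
- **Pass II:** For each $\lambda$, collect the exact frequencies of the $B(k+1)$ keys with largest estimated magnitudes.
- **Query $p$:** Rank the collected keys by $|\nu_x|r_x^{-1/p}$. Return the top $k$, and use the next value as the threshold for estimation.

**Theorem 4.1.** For each $p\in[a,b]$, with probability at least $1-3e^{-k}-n^{-C}$ the method returns $S_p$, its exact frequencies, and its threshold. It uses $O(k\log^{3/2}n)$ words for signed values and $b<2$. It uses $O(k\sqrt{\log n})$ words for positive values and $b<1$. Here, as in [4], a word holds a key or a real counter.

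*Proof.* Assume that the rHH sketches succeed and that the event of Lemma 2.1 holds for $k+1$. Define $\Delta_\lambda$ by
$$\Delta_\lambda^q=\frac{\psi}{e(k+1)}\|\mathsf{tail}_{k+1}(\nu^\lambda)\|_q^q .$$

Let $x$ be among the top $k+1$ keys of $\nu^*$. By Lemma 3.1, some $\lambda$ has $c_\lambda(1/p)|\nu_x^\lambda|\ge e^{-1/2}|\nu_x^*|$. For the same $\lambda$, every key $y$ has $c_\lambda(1/p)|\nu_y^\lambda|\le|\nu_y^*|$. Tail norms are monotone in the magnitudes, so $|\nu_x^\lambda|\ge\Delta_\lambda$.

The sketch for $\lambda$ has error at most $\Delta_\lambda/4$. Any key that ties or outranks $x$ therefore has magnitude at least $\Delta_\lambda/2$. There are at most $(k+1)(1+2^qe/\psi)$ such keys, so $x$ is collected. If $\Delta_\lambda=0$, the estimates are exact and the whole support is collected. The sizes follow from Section 2.2. ∎

## 5 One-pass WORps

**Theorem 5.1.** Let $k\le n$, $n^{-C}\le\delta\le1/3$, and fix $b<2$. There is a linear sketch of
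$$O\big((k+\log\tfrac1\delta)\log^{5/2}n\big)$$
bits that, for any $p\in[0,b]$, returns a tuple of keys within total variation distance $\delta$ of a $p$-ppswor sample. With $\log^3n$ in place of $\log^{5/2}n$, the same holds for all $p\in[0,2]$.

Lemma 3.1 reproduces the multiplier only approximately, and in one pass we have no exact frequencies with which to correct it. The distortion is, however, known to the decoder. A key whose multiplier is too large is simply observed with too little noise. We restore the missing noise from a direction of the sketch that carries none of that key's signal.

Call a sampler *fair with rate $\pi$* if it is within variation distance $n^{-C}$ of a procedure that returns $x$ with probability $\pi|\nu_x|^p/F_p$ and otherwise fails. On $\nu=0$ that procedure always fails. Running independent fair samplers and taking the first success is again fair. The errors add, and we absorb them by adjusting $C$.

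Our basic sampler serves a *block* of powers $[p_0,p_1]$, where $1/L\le p_1\le2$ and $p_1/2\le p_0<p_1$. It uses Poisson copies of keys, the limit of the duplication in [7], and a dense Gaussian sketch as in [16]. For large constants $C_1,C_2$, set
$$W=C_1p_1L,\qquad d=2+\lceil C_2p_1L\rceil,\qquad H=4e^{1/p_1},\qquad\kappa=\min\Big\{\frac2{2-p_1},W\Big\}.$$
Apply Lemma 3.1 with $s\in[1/p_1,1/p_0]$, $t\in[0,W]$, and $h=\sqrt{2/p_1}$. The sampler also has an intensity parameter $0<\Lambda\le M^2$.

- **Sketch:** Give each key an independent Poisson process of *copies*, with intensity $\Lambda e^{-t}dt$ on $[0,W]$. Copy $i$ has a key $x_i$, a mark $t_i$, and an independent vector $g_i\sim N(0,I_d)$. For each $\lambda\in\mathcal G$, store $y_\lambda=\sum_i\phi_\lambda(t_i)\nu_{x_i}g_i$.

- **Query $p$:** Draw $\zeta\sim N(0,I_d)$ and form
$$y=\zeta+e^{1/p_1}\sum_\lambda c_\lambda(1/p)\,y_\lambda=\zeta+\sum_i\theta_iz_ig_i,\qquad z_i=\nu_{x_i}e^{t_i/p}.$$
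The distortion $\theta_i$ is a known function of $p$ and $t_i$. By Lemma 3.1 it lies in $[1,H]$.

- **Produce a sample:** For each copy $i$, extend $u_1=g_i/\|g_i\|$ to an orthonormal basis $u_1,\dots,u_d$ that depends only on $g_i$. Compute
$$\hat z_i=\frac{\theta_i^{-1}\langle y,u_1\rangle+\sqrt{1-\theta_i^{-2}}\,\langle y,u_2\rangle}{\|g_i\|},\qquad R_i=\frac{\big(\sum_{j\ge3}\langle y,u_j\rangle^2\big)^{1/2}}{\|g_i\|}.$$
The copy *passes* if $\max\{2M,HR_i\}\le|\hat z_i|\le\frac12e^{W/p}$. If exactly one copy passes, return its key. Otherwise fail.

The following lemma is proved in Appendix A. Its constants do not depend on the block.

**Lemma 5.2.** The basic sampler can be stored in $O\big(p_1(1+\sqrt{(p_1-p_0)L})L^2\big)$ bits and is fair for every $p\in[p_0,p_1]$. If $M^{p_1}\le\Lambda F_p\le(Mn)^{p_1}$, its rate is $\Omega(1/\kappa)$.

*Proof of Theorem 5.1.* We first build a fair sampler of rate $\Omega(1)$ for the whole range of powers.

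*One block.* For $\nu\ne0$ we have $1\le F_p\le nM^2$. Hence one of the values $\Lambda=(M/n^j)^{p_1}$, for $j=0,\dots,O(1/p_1)$, meets the condition of Lemma 5.2. Run $\lceil\kappa\rceil$ samplers for each value. This gives rate $\Omega(1)$ using
$$O\big(\kappa\,(1+\sqrt{(p_1-p_0)L})\,L^2\big)\text{ bits}. \tag{2}$$

*Powers $p\le1/L$.* Here we use standard $\ell_0$ sampling with rejection. For each $j=0,\dots,\lceil\log_2n\rceil$, independently keep each key with probability $2^{-j}$. Store $\sum\chi_x\nu_x$ over the kept keys, with independent $\chi_x$ uniform in $[n^{C_2}]$. If this sum equals $\chi_xw$ for a kept key $x$ and an integer $0<|w|\le M$, return $x$ with probability $(|w|/M)^p$.

Except with probability $2nM/n^{C_2}$, a match occurs exactly when $x$ is the only kept key of the support and $w=\nu_x$. By symmetry, each level is fair. Some level isolates a key with probability at least $1/(2e)$, and $M^{-p}=\Omega(1)$. The total size is $O(L^2)$ bits.

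*All powers.* Use the blocks $[2^{-j-1},2^{-j}]$ and $[2-2^{-j},2-2^{-j-1}]$ for $1\le2^j\le L$, together with $[2-1/L,2]$. By (2):

- blocks of the first kind cost $O(2^{-j/2}L^{5/2})$ bits;
- blocks of the second kind cost $O(2^{j/2}L^{5/2})$ bits;
- the last block costs $O(L^3)$ bits.

The total is $O(L^{5/2})$ for $[0,b]$ and $O(L^3)$ for $[0,2]$.

*Without replacement.* We use the subtraction scheme of [4, Appendix F], and observe that one CountSketch serves every $p$. With $O(kL^2)$ bits and probability $1-n^{-C}$, it gives integer estimates $\hat\nu_x\in[-M,M]$ with $\|\hat\nu-\nu\|_\infty^2\le\|\mathsf{tail}_{2k}(\nu)\|_2^2/k$.

Let $T$ be the $p$-th moment of $\mathsf{tail}_k(\nu)$. For $p>0$, the entries of $\mathsf{tail}_{2k}(\nu)$ have magnitude at most $(T/k)^{1/p}$. Thus $\|\mathsf{tail}_{2k}(\nu)\|_2^2\le(T/k)^{2/p-1}T$, and
$$|\hat\nu_x-\nu_x|^p\le T/k\qquad\text{for all }x. \tag{3}$$
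This also holds for $p=0$, since a nonzero error implies $T\ge k$.

Keep $O(k+\log\frac1\delta)$ independent fair samplers of rate $\Omega(1)$, built for the frequency bound $2M$. Start with $S=\emptyset$ and process them in order, until $|S|=k$ or none remain. Before querying a sampler, use linearity to subtract $\hat\nu_x$ from its input for every $x\in S$. Append its output to $S$ if the key is new.

Each sampler is independent of the vector on which it is queried. We may therefore replace it by its ideal version, at a cost of $n^{-C}$ in variation distance. By (3), the residual weight on $S$ is at most $T$, while the weight outside $S$ is at least $T$. Until the support is exhausted, each sampler thus gives a new key with probability $\Omega(1)$. Given that it does, the key is drawn in proportion to $|\nu_x|^p$ outside $S$.

With unlimited samplers this process is exactly $p$-ppswor. By a Chernoff bound, our supply suffices with probability $1-\delta/2$. ∎

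## 6 One-pass Estimates of All Moments

**Theorem 6.1.** Fix $a>0$ and let $1/n\le\varepsilon\le1/2$. There is a linear sketch of $O(\varepsilon^{-2}\log^{3/2}n)$ bits that, for any $p\in[a,2]$, returns $(1\pm\varepsilon)F_p$ with probability at least $2/3$.

We assemble an approximately $p$-stable projection from $O(\sqrt L)$ stored ones. Refining $\mathcal G$ until the distortion falls below $\varepsilon$ would enlarge the sketch. We instead shift the grid at random, so that the distortion has the same distribution at every mark and averages to a known constant. The proof is in Appendix B.

## 7 Lower Bounds

**Theorem 7.1.** Fix $0\le a<b\le2$. Let $k\le\sqrt n$ and $n^{-1/4}\le\varepsilon\le1/50$.

1. For some $\nu$, the union of $p$-ppswor samples over $p\in[a,b]$ has expected size $\Omega(k\sqrt{\log n})$, however the samples are coupled.
2. Suppose a one-pass algorithm for signed updates is given $p\in[a,b]$ at the end, and its output is within variation distance $1/3$ of a $p$-ppswor sample. Then it uses $\Omega(k\log^{5/2}n)$ bits.
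3. If it instead returns $(1\pm\varepsilon)F_p$ with probability $2/3$, it uses $\Omega(\varepsilon^{-2}\log^{3/2}n)$ bits.

All three parts use one construction, given in Appendix C. We place $\Theta(\sqrt L)$ classes of keys on a parabola in the plane of log-frequency and log-multiplicity, so that each class dominates for its own power. We then stack $\Theta(L)$ scaled versions of this arrangement.

### Conclusion

Postponing the choice of $p$ costs a factor of $\Theta(\sqrt{\log n})$, whether we count sampled keys, bits for sampling, or bits for moment estimation. The two-pass method changes only the transform in WORp and works with existing heavy hitters sketches. The one-pass methods, as described, take polynomial time per update and rely on free hash functions. We leave fast, derandomized implementations open, along with the cost of moment estimation as the smallest power tends to $0$.

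## References

[1] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[2] R. Berinde, G. Cormode, P. Indyk, M. Strauss. Space-optimal heavy hitters with strong error bounds. PODS 2009.

[3] E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445.

[4] E. Cohen, R. Pagh, D. Woodruff. WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement. arXiv:2007.06744.

[5] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[6] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.

[7] R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.

[8] T. S. Jayram, R. Kumar, D. Sivakumar. The one-way communication complexity of Hamming distance. Theory of Computing, 2008.

[9] H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS 2011.

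[10] D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.

[11] M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. Woodruff, M. Yahyazadeh. Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams. FOCS 2017.

[12] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[13] H. Lin, H.-A. Nguyen, W. Swartworth, D. Woodruff. Unbiased insights: Optimal streaming algorithms for $\ell_p$ sampling, the forget model, and beyond. arXiv:2508.07067.

[14] V. Maz'ya, G. Schmidt. *Approximate Approximations.* AMS, 2007.

[15] S. Pettie, D. Wang. Universal perfect samplers for incremental streams. arXiv:2407.04931.

[16] W. Swartworth, D. Woodruff, S. Zhou. Perfect $L_p$ sampling with polylogarithmic update time. FOCS 2025.

[17] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

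[18] D. Woodruff, S. Zhou. Fast perfect $L_2$ sampling. arXiv:2610.38860.

## A The basic sampler: proof of Lemma 5.2

**The distortion cancels.** Condition on the keys and marks of all copies, and fix a copy $i$. Write
$$y=\theta_iz_ig_i+\sigma_iG,\qquad\sigma_i^2=1+\sum_{j\ne i}\theta_j^2z_j^2,$$
where $G\sim N(0,I_d)$ is independent of $g_i$. Put
$$N_0=\theta_i^{-1}\langle G,u_1\rangle+\sqrt{1-\theta_i^{-2}}\,\langle G,u_2\rangle,\qquad N'=(\langle G,u_j\rangle)_{j\ge3}.$$
Then $N_0$, $N'$, and $g_i$ are independent standard Gaussians of dimensions $1$, $d-2$, and $d$. Moreover,
$$\hat z_i=z_i+\sigma_iN_0/\|g_i\|,\qquad R_i=\sigma_i\|N'\|/\|g_i\|. \tag{4}$$

Call the copy *regular* if $\max\{|N_0|,\|g_i\|\}\le\frac H2\|N'\|$. By (4), the probability that it is regular and passes is a function $\beta(|z_i|,\sigma_i)$. This function does not involve $\theta_i$.

**All copies are regular with high probability.** By the exponential Markov inequality, a copy is irregular with probability at most
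$$\mathsf E\,e^{(N_0^2+\|g_i\|^2)/4-H^2\|N'\|^2/16}=2^{(d+1)/2}(1+H^2/8)^{-(d-2)/2}\le3(4/H)^{d-2}\le3n^{-C_2}.$$
The expected number of copies is at most $nM^2$. For large $C_2$, an irregular copy therefore exists with probability at most $n^{-C}$.

**At most one regular copy passes.** If copy $i$ is regular and passes, then (4) gives
$$\max\{|\hat z_i-z_i|,\ \sigma_i\}\le HR_i/2\le|\hat z_i|/2 .$$
Consequently
$$M\le|z_i|\le e^{W/p}\qquad\text{and}\qquad|z_i|\ge\sigma_i>|z_j|\ \text{ for all }j\ne i. \tag{5}$$
The second property can hold for at most one copy.

**Fairness.** Let $\sigma^2=1+\sum_j\theta_j^2z_j^2$, with the sum taken over all copies. By uniqueness and the Mecke formula, the probability that some copy of key $x$ is regular and passes is
$$\mathsf E\int_0^W\beta(|\nu_x|e^{t/p},\sigma)\,\Lambda e^{-t}\,dt .$$
By (5), $\beta(\cdot,\sigma)$ vanishes outside $[M,e^{W/p}]$. In particular, the probability is zero when $\nu_x=0$.

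Otherwise substitute $z=|\nu_x|e^{t/p}$. The range of $z$ contains $[M,e^{W/p}]$, because $1\le|\nu_x|\le M$. The probability is therefore exactly $\pi|\nu_x|^p/F_p$, where
$$\pi=\Lambda F_p\ \mathsf E\int_M^{e^{W/p}}\beta(z,\sigma)\,pz^{-p-1}\,dz. \tag{6}$$
This value does not depend on $x$, so the sampler is fair.

**Rate.** Define $\tau$ by $\tau^p=\Lambda F_p$, and assume $M^{p_1}\le\tau^p\le(Mn)^{p_1}$. Then $\tau\ge M$. For large $C_1$ we also have $\tau^p\le e^{W/2}$.

The nonzero $|z_j|$ form a Poisson process on $[1,\infty)$ with intensity at most $\tau^ppz^{-p-1}dz$. With probability at least $1/e$, none exceeds $\tau$. The points below $\tau$ are independent of this event, and their expected sum of squares is at most
$$p\tau^p\int_1^\tau z^{1-p}dz\le\tau^2\min\Big\{\frac p{2-p},\ p\ln\tau\Big\}\le\kappa\tau^2 .$$
So with probability at least $1/(2e)$ we have $\sigma\le2H\sqrt\kappa\,\tau$. Fix such a $\sigma$.

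Let $z_0=4H^2\sqrt\kappa\,\tau$. Then $z_0\ge2H\sigma$ and $(z_0/\tau)^p\le64^2e^2\kappa$. Since $\kappa\le W$ and $W\ge C_1$, a large $C_1$ ensures that $2(3z_0)^p\le e^W$.

Consider a copy of magnitude $z\in[z_0,2^{1/p}z_0]$ with noise level $\sigma$. With probability at least $1/2$ we have $\|(N_0,N')\|\le\|g_i\|$, since the vector on the left has smaller dimension. On this event both $R_i$ and $|\hat z_i-z_i|$ are at most $\sigma$. It follows that
$$\max\{2M,HR_i\}\le z/2\le|\hat z_i|\le3z/2\le\tfrac12e^{W/p},$$
so the copy passes. Allowing for irregularity, $\beta(z,\sigma)\ge1/4$. By (6),
$$\pi\ge\frac1{2e}\cdot\frac14\cdot\frac12\Big(\frac\tau{z_0}\Big)^p=\Omega(1/\kappa).$$

**Size and precision.** The range of $s$ has length $D\le2(p_1-p_0)/p_1^2$, so $|\mathcal G|\le1+2\sqrt{C_1(p_1-p_0)L}$. There are $d|\mathcal G|$ counters, where $d=O(p_1L)$.

For $\lambda\in\mathcal G$ we have $\ln\phi_\lambda(t)\le(1/p_0+D)W=O(L)$. Each coefficient of the sketch thus has expected magnitude $n^{O(1)}$. By Markov's inequality, clipping at a large enough polynomial changes no coefficient, except with probability $n^{-C}$.

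Round the coefficients to multiples of a sufficiently small inverse polynomial. Since $c_\lambda\le1$ and $e^{1/p_1}\le n$, this moves $y$ by at most $n^{-C}$. Given the hash values, $y$ is Gaussian with identity covariance, because of $\zeta$. The rounding therefore changes the output distribution by at most $n^{-C}$, and each counter takes $O(L)$ bits. ∎

## B Moment estimates: proof of Theorem 6.1

The estimator is based on characteristic functions, as in [10, 17]. It evaluates a power series using products of independent estimates, a standard device (see, e.g., [13]).

If $\nu=0$, all counters vanish and we return $0$, so assume $\nu\ne0$. Replace $p$ by $\min\{p,2-n^{-2}\}$. This changes $F_p$ by a factor of $1-O(L/n^2)=1-o(\varepsilon)$.

**A unit of the sketch.** Let $W=C_3L$ for a large constant $C_3$, and use (1) with $\alpha=\sqrt W$. For an offset $\omega$ uniform in $[0,1)$, let
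$$\mathcal G_\omega=(\omega+\mathbb Z)\cap\big[-2\sqrt W,\ (2+1/a)\sqrt W\big].$$
A *unit* gives each key Poisson copies with intensity $e^{-t}dt$ on $[-W,W]$. With independent scalar standard Gaussians $g_i,g'_x$, it stores the $O(\sqrt L)$ counters
$$y_\lambda=\sum_i\phi_\lambda(t_i)\nu_{x_i}g_i\quad(\lambda\in\mathcal G_\omega),\qquad y'=\sum_xg_x'\nu_x .$$

Define $\vartheta(u)=\sum_{j\in\mathbb Z}e^{-(u-j)^2/2}$. This function has period $1$, and Poisson summation gives $|\vartheta-\sqrt{2\pi}|<10^{-7}$. On query $p$, the unit outputs
$$Y=\sum_\lambda c_\lambda(1/p)\,y_\lambda+\gamma y',\qquad\gamma^2=\mathsf E[\vartheta(\omega)^2]\int_{-\infty}^{-W}e^{2t/p-t}dt=O(n^2).$$
The term $\gamma y'$ stands in for the copies with marks below $-W$.

By (1), a copy with mark $t$ has multiplier $e^{t/p}\theta_\omega(t)$. The grid extends at least $\sqrt W$ beyond the range of $v$ on both sides, so
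$$\theta_\omega(t)=\vartheta(v-\omega)-O(e^{-W/2})\in[2.5,\,2.6].$$

Given $\omega$ and the marks, $Y$ is a centered Gaussian. Call its variance $V$. The Laplace formula gives
$$\mathsf E[\cos\xi Y\mid\omega]=\mathsf E[e^{-\xi^2V/2}\mid\omega]=e^{-X_\omega(\xi)}, \tag{7}$$
where
$$X_\omega(\xi)=\sum_x\Big[\int_{-W}^W\big(1-e^{-\xi^2\nu_x^2e^{2t/p}\theta_\omega(t)^2/2}\big)e^{-t}dt+\frac{\xi^2\gamma^2\nu_x^2}2\Big].$$

**Averaging over the offset.** For $w\ge0$, substituting $u=w^2e^{2t/p}/2$ gives
$$\int_{\mathbb R}\big(1-e^{-w^2e^{2t/p}/2}\big)e^{-t}dt=K_pw^p,\qquad K_p=2^{-p/2}\Gamma(1-p/2). \tag{8}$$
Here $1/2\le K_p=O(n^2)$. Put $\bar X(\xi)=K_p\,\mathsf E[\vartheta(\omega)^p]\,\xi^pF_p$, which is a known multiple of $F_p$.

**Lemma B.1.** For any constant $C_4$, if $C_3$ is large enough, then for all $\xi\in[n^{-C_4},n]$,
$$\mathsf E X_\omega(\xi)=(1\pm n^{-2})\bar X(\xi),\qquad\tfrac12\bar X(\xi)\le X_\omega(\xi)\le2\bar X(\xi)\ \text{ for every }\omega .$$

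*Proof.* Write $\bar X$ as an integral by applying (8) with $w=\xi|\nu_x|\vartheta(\omega)$, averaging over $\omega$, and summing over $x$. For each fixed $t$, the variables $\vartheta(v-\omega)$ and $\vartheta(\omega)$ have the same distribution. So $\mathsf EX_\omega$ differs from this integral in three ways.

- It uses $\theta_\omega$ in place of $\vartheta$, a relative change of $O(e^{-W/2})$.
- It omits $t>W$. This is an additive change of at most $ne^{-W}$, whereas $\bar X\ge n^{-2C_4}/2$.
- For $t<-W$ it replaces $1-e^{-u}$ by $u$, where $u=O(n^2M^2e^{-W})$. This is a relative change of $O(u)$.

A large $C_3$ gives the first claim. Since $\theta_\omega\in[2.5,2.6]$, the values of $X_\omega$ at any two offsets differ by a factor of at most $(2.6/2.5)^2$. This gives the second claim. ∎

**Choosing $\xi$.** Let $\xi_0$ satisfy $\bar X(\xi_0)=1$. Then $n^{-O(1)}\le\xi_0\le2^{1/a}$, with an exponent that does not depend on $C_3$. Choose $C_4$ so that Lemma B.1 covers all constant multiples of $\xi_0$. For a constant $A\ge1$, equation (7) gives
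$$\mathsf E\,e^{-\xi_0^2V/(2A^2)}\ge e^{-2A^{-a}},\qquad\mathsf E\,e^{-A^2\xi_0^2V/2}\le e^{-A^a/2}.$$
By Markov's inequality, for large $A$ we have $\xi_0\sqrt V\in[1/A,A]$ with probability at least $0.95$. Hence, for some constant $A'$, we have $\xi_0|Y|\in[1/A',A']$ with probability at least $0.9$.

Use one unit to set $\xi=32^{-1/a}/(A'|Y|)$, and condition on this event. Since $\bar X(\xi)=(\xi/\xi_0)^p$, we get $\Omega(1)\le\bar X(\xi)\le1/32$. In particular, $X_\omega(\xi)\le1/16$ for every $\omega$.

**The estimator.** A *group of order $m$* consists of $m$ fresh units that share one offset and are otherwise independent. Let $U_m=\prod_{l\le m}(1-\cos\xi Y_l)$, where the $Y_l$ are their outputs. From (7) and $(1-\cos)^2\le2(1-\cos)$,
$$\mathsf E[U_m\mid\omega]=(1-e^{-X_\omega})^m,\qquad\mathsf E[U_m^2\mid\omega]\le(2X_\omega)^m\le8^{-m}.$$

Let $N=C_5/\varepsilon^2$. For each $m\le\lceil\log_2N\rceil$, let $\bar U_m$ be the average over $\lceil N2^{-m}\rceil$ independent groups of order $m$. This takes $O(N)$ units in total.

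Because $X=\sum_{m\ge1}(1-e^{-X})^m/m$, the sum $\sum_m\bar U_m/m$ estimates $\mathsf EX_\omega$ with bias at most $1/N$. Its variance is at most $\sum_m4^{-m}/N\le1/N$. For large $C_5$, Chebyshev's inequality and Lemma B.1 show that it equals $(1\pm\varepsilon/2)\bar X(\xi)$ with probability at least $0.9$. Dividing by the known factor gives the estimate of $F_p$.

**Precision.** We have $\phi_\lambda\le e^{\lambda^2/2}=n^{O(1)}$, and each key has $n^{O(1)}$ copies in expectation. Clip and round the coefficients as in Appendix A, so that with high probability each $Y$ moves by at most $n^{-5}$.

The unit that selects $\xi$ has $|Y|=\Omega(1)$, so its error is absorbed in $A'$. Since $\xi=O(1)$, each $U_m$ moves by $O(m2^mn^{-5})$, and the total change is $o(\varepsilon)$. The sketch has $O(\varepsilon^{-2}\sqrt L)$ counters of $O(L)$ bits each. ∎

## C Lower bounds: proof of Theorem 7.1

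Stacking instances at geometric scales follows [9, 10], and the majority encoding in part 3 follows [8]. The factor $\sqrt L$ comes from the arrangement within each scale.

**The instance.** By shrinking the interval, we may assume $a>0$. Let $B$ be a large integer constant, and set
$$J=\Big\lfloor\sqrt{\log_2n/(10B)}\Big\rfloor,\qquad N=\lfloor n^{2/3}\rfloor,\qquad p(j)=a+(b-a)j/J .$$
There is one *class* for each pair $(j,\ell)\in[J]\times[J^2]$, and we call $\ell$ its *level*. Its weight and multiplicity are
$$w_{j,\ell}=2^{B(jJ+\ell)},\qquad m_j=\Big\lceil2^{B(2J^2-ajJ-(b-a)j^2/2)}\Big\rceil .$$
Both exponents lie in $[0,2BJ^2]$. Thus both numbers are at most $n^{1/5}$, and the ceiling changes $m_j$ by a factor of at most $2$. Completing the square gives, for $\ell'\le\ell$,
$$\frac{m_j\,w_{j,\ell'}^{p(i)}}{m_i\,w_{i,\ell}^{p(i)}}\le2\cdot2^{-B(b-a)(i-j)^2/2}\cdot2^{-Ba(\ell-\ell')}. \tag{9}$$
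Choose $B$ so that the right side, summed over all $(j,\ell')\ne(i,\ell)$ with $\ell'\le\ell$, is at most $1/100$.

Each class holds an independent random message $Z_{j,\ell}$, encoded as a vector in $\{0,\pm1\}^N$. All encodings have the same number of nonzero entries. The vector is multiplied by $w_{j,\ell}$ and repeated $m_j$ times on keys reserved for the class. This uses at most $J^3n^{1/5}N\le n$ keys.

Let $\Sigma$ be the memory after this data is inserted, and let $\mathcal R$ be all shared randomness. A decoder that knows the messages $Z_{>\ell}$ of the levels above $\ell$ can delete their classes. By (9), the remaining classes other than $(i,\ell)$ then have at most $1/100$ of the $p(i)$-weight of class $(i,\ell)$.

Since the messages are independent, the chain rule shows that the number of bits of $\Sigma$ is at least
$$I(Z;\Sigma\mid\mathcal R)\ \ge\ \sum_{i,\ell}I(Z_{i,\ell};\ \Sigma,\mathcal R,Z_{>\ell}). \tag{10}$$
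This sum has $J^3=\Theta(L^{3/2})$ terms.

**Sampling (part 2).** Let each message be uniform in $[Q]^k$, where $Q=\lfloor n^{1/6}\rfloor$. Encode each of its $k$ symbols by an indicator vector of length $Q$, and pad with zeros. A key in the support of a class then reveals one symbol of its message.

Delete the levels above $\ell$ and query $p(i)$. Consider the first $\lceil k/10\rceil$ draws of a true ppswor sample. Before each draw, more than $0.9k$ symbols of $Z_{i,\ell}$ are unrevealed, and none of their keys has been drawn. The draw therefore reveals a new symbol with probability at least $0.9\cdot\frac{100}{101}>0.89$. By Markov's inequality, with probability at least $0.78$, at least half of these draws do so.

It follows that with probability at least $0.78-1/3>0.4$, the algorithm's output lies in the support and reveals at least $k/20$ symbols. Conditioning on the indicator of this event costs at most one bit, so
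$$I(Z_{i,\ell};\text{output})\ge0.4\cdot\frac k{20}\log_2Q-1=\Omega(kL).$$
By data processing, every term of (10) is $\Omega(kL)$. This proves part 2.

**Sampled keys (part 1).** Use the same encoding and keep only level $1$. By the calculation above, a $p(i)$-ppswor sample contains $\Omega(k)$ keys of class $(i,1)$ in expectation. The $J$ classes are disjoint, so the union has expected size $\Omega(kJ)$.

**Moments (part 3).** Now let $k$ be the largest odd integer below $(40\varepsilon)^{-2}$. Then $k=\Theta(\varepsilon^{-2})$ and $k\le\sqrt n$. Messages are uniform in $\{\pm1\}^k$. Using shared independent uniform vectors $\rho_1,\dots,\rho_N\in\{\pm1\}^k$, encode a message $Z$ by $A_u=\operatorname{sign}\langle\rho_u,Z\rangle$ for $u\in[N]$.

To read bit $e$ of $Z=Z_{i,\ell}$, delete the levels above $\ell$. Add $w_{i,\ell}\,\rho_{u,e}$ to every repetition of coordinate $u$ of class $(i,\ell)$, and query $p=p(i)$.

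Let $\eta$ be the fraction of indices $u$ with $A_u=\rho_{u,e}$, and put $P=m_iw_{i,\ell}^pN$. Class $(i,\ell)$ now contributes $2^p\eta P$ to $F_p$. The other classes contribute a known amount, which is at most $P/100$. Hence $F_p\le5P$, and a successful estimate determines $\eta$ to within $5\varepsilon<1/(8\sqrt k)$.

For every fixed $Z$, the fraction $\eta$ is an average of $N$ independent indicators, with
$$\mathsf E\eta=\frac12+\frac{Z_e}{2}\binom{k-1}{(k-1)/2}2^{-(k-1)},\qquad\text{so that}\qquad\Big|\mathsf E\eta-\frac12\Big|\ge\frac1{4\sqrt k}.$$
Since $N/k\to\infty$, Hoeffding's inequality gives $|\eta-\mathsf E\eta|<1/(8\sqrt k)$ with probability $1-o(1)$. Comparing the estimate of $\eta$ with $1/2$ therefore recovers $Z_e$ with probability at least $0.6$.

The bits of $Z$ are independent, so Fano's inequality shows that every term of (10) is $\Omega(k)$. The memory is thus $\Omega(\varepsilon^{-2}\log^{3/2}n)$ bits. ∎
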